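# Sharp Error Analysis of Generalized Nyström Kernel Regression with Kernel-Free Subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Nyström kernel regression (GNKR) fits $n$ samples by $m$ sections of a kernel that may be indefinite or nonsymmetric. For a $C^s$ kernel in dimension $d$ and a target with approximation exponent $\beta$, Chen, Xia, Cai and Huang obtained a rate that is at best $m^{-\beta}$, for $m$ below $\sqrt n$. We show that uniform and column-norm subsampling cannot improve this exponent. We then give a subsampling rule that never evaluates the kernel, and under which the same estimator has error
$$O\big(m^{-\beta\nu}+n^{-\beta\nu/(1+\beta\nu)}+n^{-\beta}\big),\qquad \nu=1+2s/d,$$
for every input distribution. All three terms are unavoidable for centers taken from the sample. The last term disappears when centers may lie outside the sample. We also determine, up to logarithms, how many kernel evaluations are needed to fit a minimax optimal kernel expansion. The answer changes form at $s=d/4$.

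## 1 Introduction

The cost of a Nyström method is governed by its number of centers, so the basic question is how fast the error falls as centers are added. Chen, Xia, Cai and Huang [7] studied this question without the Mercer condition, by combining subsampling with $\ell_2$ coefficient regularization. Their main result (Theorem 2 in [7]) assumes a $C^s$ kernel and an approximation exponent $\beta\in(0,1]$. It bounds the excess risk by $O(\log^2(8/\delta)\,m^{-\gamma})$ with confidence $1-\delta$, where $\gamma\le\beta$. It requires $m\le n^{1/(2+p)}$ for a capacity exponent $p\in(0,2)$. The guarantee is therefore slower than $n^{-\beta/2}$, however smooth the kernel is.

This leaves two questions open.

- *Subsampling strategy.* Can smoothness improve the exponent of $m$ for an arbitrary input distribution? Must the sampling rule inspect the kernel to achieve this?
- *Optimality.* What is the best possible dependence on $m$ and $n$, and how many kernel values are needed to attain it?

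We answer both under the hypotheses of [7]. Throughout the paper,
$$\nu=1+\frac{2s}{d},\qquad m_*=n^{1/(1+\beta\nu)},\qquad e_n=\frac{m_*}{n}=m_*^{-\beta\nu}.$$
The contributions are as follows.

- *A faster rate.* Adding local polynomial interpolation nodes to a uniform subsample improves $m^{-\beta}$ to $m^{-\beta\nu}$. The rule uses neither the kernel, nor the labels, nor the regularization parameter.
- *Matching lower bounds.* We find the worst-case error up to constants for uniform centers, for the best centers in the sample, and for the best centers anywhere. The last two lower bounds allow the centers to depend on the kernel and the labels.
- *Kernel evaluations.* Up to logarithms, $nm_*(m_*/n)^{\min\{1,4s/d\}}$ evaluations are necessary and sufficient to fit an expansion with the minimax rate $e_n$. For $s\ge d/4$ this is $m_*^2$, compared with the $nm_*$ entries of the Nyström matrix.

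## 2 Related Works

For Mercer kernels, optimal rates of Nyström ridge regression are proved in [17]. For indefinite kernels with coefficient regularization, they are proved in [9], and with subsampling in [14]. The latter two works use a boundedness assumption on the singular functions which makes the integral operator trace class (see Assumption 2 in [16]). We make no such assumption.

Apart from the dependence between centers and sample, GNKR is random feature regression with features $K(t,\cdot)$. In that literature, $\beta$ and $1/\nu$ play the roles of the source and capacity exponents. Rudi and Rosasco [18] treat well-specified targets, and Lanthaler and Nelsen [13] remove logarithms in the capacity-independent case. Wang [23] obtains the rate $e_n$ with order $m_*^\nu\log n$ plain features when $\beta+1/\nu$ exceeds an embedding index. Our upper bound for uniform subsampling is close to these results and is included as a baseline.

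Leverage score sampling with importance weights [3, 18] reduces the number of features to the effective dimension times a logarithm, which here corresponds to $m_*\log n$. The scores depend on the kernel, the input distribution and the regularization parameter, and the estimator uses all $nm$ feature values. Our rules need no scores, logarithm or embedding condition, and Theorem 4 saves a power of $n$ in evaluations. Earlier lower bounds on kernel evaluations [6, 8] concern positive semi-definite kernel matrices without smoothness.

Several of our tools are borrowed. Integrating an interpolant exactly and sampling the remainder is a classical variance reduction device [4, 11]. Extending Makovoz [15], Siegel and Xu [19] proved that the convex hull of a smooth dictionary has $m$-term approximation error and entropy numbers $O(m^{-\nu/2})$. Their centers depend on the target function. Ours are fixed before the labels are seen, and the coefficients must be controlled in $\ell_2$. Lemma 2 below is their entropy bound, reproved in the form we need. Theorem 4 uses the multiscale bases of [10, 20] and the entrywise sampling and rank truncation of [1].

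## 3 Generalized Nyström Kernel Regression

Let $\mathcal X\subset[0,1]^d$ be compact, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ be drawn independently from a distribution $\rho$ on $\mathcal X\times[-1,1]$. Write $f_\rho$ for the regression function and $\mathcal E,\mathcal E_{\mathbf z}$ for the expected and empirical squared risks. The norms $\|\cdot\|_\rho$ and $\|\cdot\|_n$ are the $L^2$ norms of the marginal $\rho_{\mathcal X}$ and of the empirical input distribution. For vectors, $|\cdot|$ and $|\cdot|_1$ are the $\ell_2$ and $\ell_1$ norms. With $\pi$ the projection onto $[-1,1]$, the error of $f$ is
$$\mathcal R(f)=\mathcal E(\pi(f))-\mathcal E(f_\rho)=\|\pi(f)-f_\rho\|_\rho^2 .$$

Let $K$ be continuous with $|K|\le1$. Given centers $\bar x_1,\dots,\bar x_m$, possibly repeated, put $f_\alpha=\sum_j\alpha_jK(\bar x_j,\cdot)$. The GNKR estimator of [7] is $f_{\mathbf z}=f_{\alpha_{\mathbf z}}$, where
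$$\alpha_{\mathbf z}=\arg\min_{\alpha\in\mathbb R^m}\big\{\mathcal E_{\mathbf z}(f_\alpha)+\lambda m|\alpha|^2\big\}.\tag{1}$$

Let $\Pi$ be the space of polynomials of degree less than $s$, and let $b=\dim\Pi$. For a nonempty set $G\subset\mathcal X$, fix a basis of $\Pi|_G$. Choose a set $\Gamma_G\subset G$ of $\dim\Pi|_G\le b$ *nodes* whose Vandermonde determinant is nonzero and cannot be more than doubled in absolute value by exchanging one point. By Cramer's rule, the Lagrange polynomials satisfy $|\ell_u|\le2$ on $G$. The operator
$$I_G\varphi=\sum_{u\in\Gamma_G}\varphi(u)\ell_u$$
reproduces $\Pi$ on $G$. For finite $G$ and fixed $b,d$, such nodes can be found in $O(|G|)$ arithmetic operations [2].

Assume $2b+1\le m\le n$ and let $k=\lfloor m/(2b+1)\rfloor$. Partition $[0,1]^d$ into $\lfloor k^{1/d}\rfloor^d$ equal cubes. The *cells* of a pool $\mathcal S\subset\mathcal X$ are its nonempty intersections with these cubes. We consider three rules.

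- *Uniform subsampling.* Draw $m$ of the $n$ inputs uniformly without replacement.
- *Interpolation subsampling.* Let $\mathcal S=\{x_1,\dots,x_n\}$. Draw $t_1,\dots,t_k$ independently and uniformly from the $n$ inputs, and let $N_G$ be the number of draws in the cell $G$. The centers are $t_1,\dots,t_k$ together with $1+N_G$ copies of $\Gamma_G$ for every cell $G$.
- *Free interpolation subsampling.* Do the same with $\mathcal S=\mathcal X$ and $t_j=x_j$. The nodes then need not be sample points.

The last two rules produce at most $(2b+1)k\le m$ centers, and any remaining places are filled with copies of $t_1$. We will also compare with the *column-norm subsampling* of [7], which draws $x_i$ with probability proportional to the norm of the $i$th column of the kernel matrix.

## 4 Learning Theory Analysis

This section states the results. All proofs are in the Appendix. Define
$$L_Kg=\int K(t,\cdot)g(t)\,d\rho_{\mathcal X}(t),\qquad D(\lambda)=\inf_{g\in L^2_{\rho_{\mathcal X}}}\big\{\|L_Kg-f_\rho\|_\rho^2+\lambda\|g\|_\rho^2\big\}.$$
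The integral is over the center variable, as the stepping stone function of [7] requires.

**Definition 1** *$K$ is a $C^s$ kernel with constant $c_s>0$ if the following holds for every $x\in\mathcal X$ and every cube $Q$ of side $h$. Each of the sections $K(\cdot,x)$ and $K(x,\cdot)$ is within $c_sh^s$ of an element of $\Pi$, uniformly on $Q\cap\mathcal X$.*

By Taylor's formula, this holds for every $K\in C^s(\mathcal X\times\mathcal X)$, that is, for every restriction of a $C^s$ function on $\mathbb R^{2d}$. If $G$ lies in a cube of side $h$, every section $\varphi$ of $K$ satisfies
$$\sup_G|\varphi-I_G\varphi|\le(1+2b)c_sh^s.\tag{2}$$

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations up to constants that depend only on $d,s,c_s$ and, once they are introduced, $\beta,c_\beta$. The letter $C$ denotes such a constant. No constant depends on $\rho_{\mathcal X}$. Put
$$\varepsilon=\begin{cases}m^{-1}&\text{for uniform subsampling},\\ m^{-\nu}+n^{-1}&\text{for interpolation subsampling},\\ m^{-\nu}&\text{for free interpolation subsampling}.\end{cases}$$

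**Theorem 1** *Let $K$ be a $C^s$ kernel and $0<\lambda\le1$. Under each of the three rules,*
$$\mathbb E\,\mathcal R(f_{\mathbf z})\lesssim D(\lambda+\varepsilon)+\frac{\lambda^{-1/\nu}}{n}.$$
*Under the first two rules, for every $0<\delta<1$, with confidence $1-\delta$,*
$$\mathcal R(f_{\mathbf z})\lesssim\log(e/\delta)\Big(D(\lambda+\varepsilon)+\frac{\lambda^{-1/\nu}}{n}\Big).$$

Subsampling thus costs no more than increasing the regularization parameter by $\varepsilon$. To obtain rates we use the approximation condition of [7].

**Definition 2** *The target $f_\rho$ has approximation exponent $\beta\in(0,1]$, with constant $c_\beta\ge1$, if $D(\lambda)\le c_\beta\lambda^\beta$ for all $\lambda>0$.*

**Theorem 2** *Let $K$ be a $C^s$ kernel, let $f_\rho$ have approximation exponent $\beta$, and take $\lambda=m_*^{-\nu}$. Under interpolation subsampling, with confidence $1-\delta$,*
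$$\mathcal E(\pi(f_{\mathbf z}))-\mathcal E(f_\rho)\lesssim\log(e/\delta)\big(m^{-\beta\nu}+e_n+n^{-\beta}\big).$$
*Under uniform subsampling the same holds with $m^{-\beta}+e_n$ in the parentheses. Both bounds hold in expectation without the logarithm. Under free interpolation subsampling, $\mathbb E\,\mathcal R(f_{\mathbf z})\lesssim m^{-\beta\nu}+e_n$.*

Since $\nu>1$ and $\beta\nu/(1+\beta\nu)>\beta/2$, the displayed bound improves Theorem 2 of [7] by a power of $m$, for all $s,d,\beta$ and throughout the range of $m$ allowed there. For example, let $s=d=\beta=1$. Then [7] gives the rate $n^{-3/8}$ with $n^{3/8}$ centers, while Theorem 2 gives $n^{-3/4}$ with $n^{1/4}$ centers.

We next show that no term can be improved. Let $\mathcal P$ be the class of pairs $(K,\rho)$ on $\mathcal X=[0,1]^d$ that satisfy Definitions 1 and 2 with fixed constants. A *kernel expansion* is a finite sum $\sum_j\alpha_jK(t_j,\cdot)$ with centers $t_j\in\mathcal X$.

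**Theorem 3** *Let $\hat f$ be a possibly randomized estimator that knows $K$, and let $\mathcal R^*=\sup_{\mathcal P}\mathbb E\,\mathcal R(\hat f)$.*

*(a) In all cases, $\mathcal R^*\gtrsim e_n$.*

*(b) If $\hat f$ is a kernel expansion with at most $m$ centers, then $\mathcal R^*\gtrsim m^{-\beta\nu}$.*

*(c) If $\hat f$ is a kernel expansion whose centers are sample inputs, then $\mathcal R^*\gtrsim n^{-\beta}$.*

*(d) If $\hat f$ is a kernel expansion on $m$ centers drawn by uniform or column-norm subsampling, then $\mathcal R^*\gtrsim m^{-\beta}$.*

Theorems 2 and 3 together give the following orders.

| Centers | Optimal worst-case error | Attained by (1) with |
|---|---|---|
| uniformly sampled | $e_n+m^{-\beta}$ | uniform subsampling |
| any $m$ sample inputs | $e_n+m^{-\beta\nu}+n^{-\beta}$ | interpolation subsampling |
| any $m$ points | $e_n+m^{-\beta\nu}$ | free interpolation subsampling |

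Two features of the table deserve comment.

- *Sampling strategy.* When $\beta\ge1-1/\nu$, interpolation subsampling reaches the minimax rate with order $m_*$ centers, whereas both rules of [7] need at least order $m_*^\nu$. Knowledge of the kernel or the labels can save at most a constant factor in the worst case.
- *Hypothesis space.* When $\beta<1-1/\nu$, we have $n^{-\beta}\gg e_n$. In this range, order $m_*$ centers chosen by the free rule beat every expansion on all $n$ sample points by a power of $n$.

In the rest of this section we count kernel evaluations. The algorithm now has access to $K$ only through its values at points of its choice. Put
$$\theta=\min\{1/2,\,2s/d\},\qquad T(n,m)=nm\,(m/n)^{2\theta}.$$

**Theorem 4** *(a) Let $K$ be a $C^s$ kernel and use either interpolation rule. There is a randomized algorithm that makes at most $C\,T(n,m)\log^5n$ kernel evaluations and returns $\tilde\alpha\in\mathbb R^m$ with*
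$$\mathbb E\,\mathcal R(f_{\tilde\alpha})\lesssim D(\varepsilon)+m/n .$$

*(b) For every $C_0>0$ there is $c>0$ such that the following holds for all large $n$. Suppose a possibly adaptive and randomized algorithm makes at most $c\,T(n,m_*)/\log^2n$ kernel evaluations and returns the centers and coefficients of a kernel expansion $\hat f$. Then $\sup_{\mathcal P}\mathbb E\,\mathcal R(\hat f)>C_0e_n$.*

With $m\asymp m_*$, part (a) gives the rate $e_n$ for all $\beta$ under the free rule, and for $\beta\ge1-1/\nu$ with centers in the sample. In the example above, $n^{1/2}\log^5n$ evaluations suffice, although the Nyström matrix has $n^{5/4}$ entries.

## 5 Conclusion

For $C^s$ kernels and arbitrary input distributions, we have determined the worst-case error of GNKR up to constants in both $m$ and $n$. The optimal dependence on $m$ comes from combining uniform samples with interpolation nodes, and requires no kernel evaluations for selecting the centers. Some limitations remain. The constants depend on $d$ and $s$, the choice of $\lambda$ uses $\beta$, the bounds for free centers and for Theorem 4 are in expectation, and Theorem 4 leaves a polylogarithmic gap.

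## Appendix

### A Proofs of Theorems 1 and 2

For a random variable $\xi$ and $\tau\ge1$, write $[\xi]_\tau=(\mathbb E|\xi|^\tau)^{1/\tau}$. We use the moment form of Bernstein's inequality [5]. If $\xi_1,\dots,\xi_k$ are independent with $|\xi_j|\le M_0$ and $\mathbb E\xi_j^2\le v$, then
$$\Big[\frac1k\sum_j(\xi_j-\mathbb E\xi_j)\Big]_\tau\lesssim\sqrt{\frac{\tau v}{k}}+\frac{\tau M_0}{k}.\tag{3}$$

#### A.1 Hypothesis error

**Lemma 1** *Let $t_1,\dots,t_k$ be independent with law $\mu$. For $g\in L^2(\mu)$ and $\tau\ge1$, put $\bar g=g\,\mathbf 1\{g^2\le k\|g\|_\mu^2/\tau\}$. Let $|\Psi(t,x)|\le\eta$. Suppose that $x$ is independent of the $t_j$, or that $x=t_j$ for a fixed $j$. Then*
$$\Big[\frac1k\sum_j\bar g(t_j)^2\Big]_\tau\lesssim\|g\|_\mu^2,\qquad\Big[\Big(\frac1k\sum_j\bar g(t_j)\Psi(t_j,x)-\int g\,\Psi(\cdot,x)\,d\mu\Big)^2\Big]_\tau\lesssim\frac{\tau\eta^2\|g\|_\mu^2}{k}.$$

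*Proof.* Normalize $\|g\|_\mu=1$. The first bound follows from (3) with $M_0=v=k/\tau$.

For the second, replacing $g$ by $\bar g$ changes the integral by at most $\eta\int|g-\bar g|\,d\mu\le\eta\sqrt{\tau/k}$. Condition on $x$ and apply (3) with exponent $2\tau$, $M_0=\eta\sqrt{k/\tau}$ and $v=\eta^2$. If $x=t_j$, first remove the $j$th centered term, which contributes at most $2M_0/k\le2\eta/\sqrt k$. ∎

**Proposition 1** *Under each rule, for every $g\in L^2_{\rho_{\mathcal X}}$ and $\tau\ge1$ there is $\hat\alpha\in\mathbb R^m$, depending on the inputs and the draws but not on the labels, such that*
$$\big[m|\hat\alpha|^2\big]_\tau\lesssim\tau\|g\|_\rho^2,\qquad\big[\|f_{\hat\alpha}-L_Kg\|_n^2\big]_\tau\lesssim\tau\varepsilon\|g\|_\rho^2 .$$

*Proof.* By Minkowski's inequality, the second bound may be proved separately at each $x_i$. For uniform subsampling, condition on the selected indices, take $\hat\alpha_j=\bar g(\bar x_j)/m$, and apply Lemma 1 with $\mu=\rho_{\mathcal X}$, $\Psi=K$ and $m$ points.

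For the other rules, suppose first that $\mu$ is a probability measure on the pool, that the $t_j$ are independent with law $\mu$, and that $g\in L^2(\mu)$. For $t$ in a cell $G$, write $IK(t,\cdot)=\sum_{u\in\Gamma_G}\ell_u(t)K(u,\cdot)$. Our stepping stone function is
$$\hat g=\int g(t)\,IK(t,\cdot)\,d\mu(t)+\frac1k\sum_{j=1}^k\bar g(t_j)\,(K-IK)(t_j,\cdot).\tag{4}$$
By (2), $|K-IK|\lesssim k^{-s/d}$. Lemma 1 with $\Psi=K-IK$ gives, for $x$ as in that lemma,
$$\Big[\Big(\hat g(x)-\int g\,K(\cdot,x)\,d\mu\Big)^2\Big]_\tau\lesssim\tau k^{-\nu}\|g\|_\mu^2.\tag{5}$$

We now write $\hat g=f_{\hat\alpha}$. The integral in (4) gives the node $u\in\Gamma_G$ the coefficient $\int_Gg\ell_u\,d\mu$, whose square is at most $4\mu(G)\int_Gg^2d\mu$. Spread this coefficient evenly over the $1+N_G$ copies of $u$. Assign to each draw $t_j\in G$ its own copy of $\Gamma_G$, and represent the $j$th term of the sum in (4) on $t_j$ and that copy. Since $m\asymp k$,
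$$m|\hat\alpha|^2\lesssim\sum_G\frac{k\mu(G)}{1+N_G}\int_Gg^2d\mu+\frac1k\sum_j\bar g(t_j)^2 .$$
For $v\ge2$, the event $k\mu(G)/(1+N_G)>v$ requires both $k\mu(G)>v$ and $N_G<k\mu(G)/2$. By Chernoff's bound it has probability at most $e^{-v/8}$. Hence $[k\mu(G)/(1+N_G)]_\tau\lesssim\tau$. Minkowski's inequality and Lemma 1 now give
$$\big[m|\hat\alpha|^2\big]_\tau\lesssim\tau\|g\|_\mu^2.\tag{6}$$

For the free rule, (5) and (6) with $\mu=\rho_{\mathcal X}$ prove the claim.

For interpolation subsampling, first apply Lemma 1 to all $n$ inputs, with $\mu=\rho_{\mathcal X}$ and $\Psi=K$. The resulting truncation $g_1$ of $g$ satisfies
$$\big[\|g_1\|_n^2\big]_\tau\lesssim\|g\|_\rho^2,\qquad\Big[\Big\|\frac1n\sum_ig_1(x_i)K(x_i,\cdot)-L_Kg\Big\|_n^2\Big]_\tau\lesssim\frac{\tau\|g\|_\rho^2}{n}.$$
Conditionally on the inputs, apply (5) and (6) to $g_1$, with $\mu$ the empirical measure. Taking $[\cdot]_\tau$ over the inputs and adding the two errors completes the proof. ∎

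#### A.2 Sample error

Let $\mathcal B_R$ be the set of all kernel expansions with $|\alpha|_1\le R$. Let $\mathcal N_2(\mathcal F,\eta)$ be the supremum, over empirical measures $\mu$, of the $\eta$-covering number of $\mathcal F$ in $L^2(\mu)$.

**Lemma 2** (cf. [19]) *For all $\eta>0$, $\log\mathcal N_2(\mathcal B_1,\eta)\lesssim\eta^{-2/\nu}$.*

*Proof.* Let $I_j$ interpolate in the first variable on the intersections of $\mathcal X$ with the dyadic cubes of side $2^{-j}$, and let $I_{-1}=0$. Polynomial reproduction gives $I_jK-I_{j-1}K=I_j(K-I_{j-1}K)$. By (2), the function $(I_jK-I_{j-1}K)(t,\cdot)$ therefore belongs to $C2^{-js}\operatorname{conv}\mathcal D_j$. Here $\mathcal D_j$ consists of the normalized functions $\pm(K-I_{j-1}K)(u,\cdot)$, with $u$ a node of level $j$. It has at most $M_j=2b2^{jd}$ elements, each bounded by 1. Telescoping gives
$$\mathcal B_1\subset\sum_{j\ge0}C2^{-js}\operatorname{conv}\mathcal D_j .$$

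Fix $J\ge0$ and put $\kappa_j=2^{Jd+2(J-j)s+|J-j|s}$. By Maurey's sampling argument, every element of $\operatorname{conv}\mathcal D_j$ is within $\sqrt{2/\kappa_j}$ in $L^2(\mu)$ of an average of $\lfloor\kappa_j\rfloor$ elements of $\mathcal D_j$. When $\kappa_j<1$ we use the zero function. The total error is at most
$$C\sum_j2^{-js}\kappa_j^{-1/2}=C2^{-Jd\nu/2}\sum_j2^{-|J-j|s/2}\lesssim2^{-Jd\nu/2}.$$
The logarithm of the number of approximants is at most
$$\sum_j\log\binom{M_j+\lfloor\kappa_j\rfloor}{M_j}\lesssim\sum_j\min\{M_j,\kappa_j\}\,(1+|J-j|)\lesssim2^{Jd}.$$
For $\eta<1$, take the least $J$ for which the error is at most $\eta$. For $\eta\ge1$, one ball suffices. ∎

We use the following special case of a concentration inequality in [24]. Suppose that every $F\in\mathcal F$ satisfies $|F|\le4$ and $\mathbb EF^2\le16\,\mathbb EF$, and that $\log\mathcal N_2(\mathcal F,\eta)\le a\eta^{-2/\nu}$ for all $\eta>0$, where $\nu>1$. Then, with probability at least $1-e^{-u}$,
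$$\mathbb EF\le\frac2n\sum_iF(x_i,y_i)+C\Big(\frac an\Big)^{\nu/(1+\nu)}+\frac{Cu}{n}\qquad\text{for all }F\in\mathcal F.\tag{7}$$

**Proposition 2** *For $0<\lambda\le1$ there is a random variable $W\ge0$, with $[W]_\tau\lesssim(\lambda^{-1/\nu}+\tau)/n$ for all $\tau\ge1$, such that every kernel expansion $f$ with coefficients $\alpha$ satisfies*
$$\mathcal R(f)\le2\big(\mathcal E_{\mathbf z}(\pi(f))-\mathcal E_{\mathbf z}(f_\rho)\big)+\lambda|\alpha|_1^2+W.$$

*Proof.* By Lemma 2, the class $\{(y-\pi(f)(x))^2-(y-f_\rho(x))^2:f\in\mathcal B_R\}$ satisfies the hypotheses of (7) with $a=CR^{2/\nu}$. Young's inequality gives
$$C\Big(\frac{R^{2/\nu}}n\Big)^{\frac\nu{1+\nu}}=C(\lambda R^2)^{\frac1{1+\nu}}\Big(\frac{\lambda^{-1/\nu}}n\Big)^{\frac\nu{1+\nu}}\le\frac{\lambda R^2}4+\frac{C'\lambda^{-1/\nu}}n .$$
Apply (7) for each $j\ge0$, with $R_j^2=2^j/(n\lambda)$ and with $u+j+1$ in place of $u$. Note that $C(j+1)\le2^j/4+C'$. With probability at least $1-e^{-u}$, the last two terms of (7) are then at most
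$$\tfrac12\lambda R_j^2+C(\lambda^{-1/\nu}+u)/n$$
simultaneously for all $j$. The least $j$ with $R_j\ge|\alpha|_1$ satisfies $\frac12\lambda R_j^2\le\lambda|\alpha|_1^2+1/n$. So the smallest admissible $W$ exceeds $C(\lambda^{-1/\nu}+u)/n$ with probability at most $e^{-u}$, which gives the moment bound. ∎

#### A.3 Completion of the proofs

Fix $g$ and $\tau$, take $\hat\alpha$ from Proposition 1, and let $h=f_{\hat\alpha}-f_\rho$. Projection does not increase $\mathcal E_{\mathbf z}$, and $|\alpha|_1^2\le m|\alpha|^2$. Proposition 2 and the minimality in (1) therefore give
$$\mathcal R(f_{\mathbf z})\le2\big(\mathcal E_{\mathbf z}(f_{\hat\alpha})-\mathcal E_{\mathbf z}(f_\rho)+\lambda m|\hat\alpha|^2\big)+W.$$
Put $\zeta=\frac1n\sum_i(y_i-f_\rho(x_i))h(x_i)/\|h\|_n$, with $\zeta=0$ if $\|h\|_n=0$. Then
$$\mathcal E_{\mathbf z}(f_{\hat\alpha})-\mathcal E_{\mathbf z}(f_\rho)=\|h\|_n^2-2\zeta\|h\|_n\le2\|h\|_n^2+\zeta^2 .$$
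Since $h$ does not depend on the labels, Hoeffding's inequality, applied conditionally on the inputs and the draws, gives $[\zeta^2]_\tau\lesssim\tau/n$.

We have $|L_Kg-f_\rho|\le1+\|g\|_\rho$ pointwise, so (3) gives
$$\big[\|L_Kg-f_\rho\|_n^2\big]_\tau\lesssim\|L_Kg-f_\rho\|_\rho^2+\tau(1+\|g\|_\rho^2)/n.$$
For $\tau=1$ the last term is unnecessary, because the left side equals $\|L_Kg-f_\rho\|_\rho^2$.

Combine these bounds with Proposition 1 and take the infimum over $g$. Whenever $\tau=1$ or $\varepsilon\ge1/n$, we obtain
$$[\mathcal R(f_{\mathbf z})]_\tau\lesssim\tau\big(D(\lambda+\varepsilon)+\lambda^{-1/\nu}/n\big).$$
The case $\tau=1$ is the first claim of Theorem 1. The first two rules have $\varepsilon\ge1/n$, so Markov's inequality with $\tau=\log(e/\delta)$ gives the second claim.

Theorem 2 follows because $D(\lambda+\varepsilon)\le c_\beta(\lambda^\beta+\varepsilon^\beta)$, and $\lambda^\beta=\lambda^{-1/\nu}/n=e_n$ for $\lambda=m_*^{-\nu}$. ∎

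### B Proof of Theorem 3

In this appendix and in Appendix D, $k$ is a free parameter. Take points $u_1,\dots,u_k$ from a grid in $[0,1]^d$ with spacing of order $k^{-1/d}$. Let $\phi_1,\dots,\phi_k$ be translates of one smooth bump, dilated to this spacing, with disjoint supports, values in $[0,1]$ and $\phi_j(u_j)=1$. For $H\in\{\pm1\}^{k\times k}$ put
$$K_H(t,x)=\eta\sum_{i,j}H_{ij}\phi_i(t)\phi_j(x),\qquad\eta=c_0k^{-s/d}.\tag{8}$$
The $C^s$ norm of $K_H$ is $O(c_0)$, so $K_H$ satisfies Definition 1 for a small constant $c_0\le1$. On $\{u_j\}$, every section $K_H(t,\cdot)$ is a multiple of a row of $H$.

All marginals below are supported on $\{u_j\}$, and all labels are $\pm1$ with mean $f_\rho$. If $f_\rho=L_Kg$, then testing $0$ and $g$ in the definition of $D$ gives
$$D(\lambda)\le\min\{\|f_\rho\|_\rho^2,\lambda\|g\|_\rho^2\}\le\|f_\rho\|_\rho^{2-2\beta}\|g\|_\rho^{2\beta}\lambda^\beta.\tag{9}$$

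*Parts (a) and (b).* Let $k$ be a power of two, $H$ a Hadamard matrix, and $\rho_{\mathcal X}$ uniform. Then $L_K$ is $\eta/\sqrt k$ times an orthogonal operator. Put $a=\frac12(\eta/\sqrt k)^\beta$, so that $a^2\asymp k^{-\beta\nu}$. By (9), the target $f_\rho(u_j)=a\omega_j$ gives a member of $\mathcal P$ for every $\omega\in\{\pm1\}^k$.

Two vectors $\omega$ that differ in one coordinate give sample laws with Kullback–Leibler divergence at most $Cna^2/k$. This is at most $1/2$ when $k\asymp m_*$ with a large enough constant. Assouad's lemma [22] then gives $\mathcal R^*\gtrsim a^2\asymp e_n$, which is (a).

For (b), take $128m\le k<256m$. By Sauer's lemma, the span of $m$ given rows of $H$ produces at most $(ek/m)^m$ sets $\{j:f(u_j)>0\}$. All expansions with at most $m$ centers therefore produce at most $(ek/m)^{2m}<e^{k/8}$ such sets. For uniformly random $\omega$, the set $\{j:\omega_j>0\}$ is within Hamming distance $k/4$ of a given set with probability at most $e^{-k/8}$. So some $\omega$ is at distance more than $k/4$ from all of them. For this $\omega$, every such expansion has $\mathcal R(f)\ge a^2/4\gtrsim m^{-\beta\nu}$.

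*Parts (c) and (d).* Take $k=3$, $0<q\le1/2$ and
$$H=\begin{pmatrix}1&1&1\\1&1&-1\\1&-1&1\end{pmatrix},\qquad\rho_{\mathcal X}=\Big(\frac{1-q}2,\frac{1-q}2,q\Big),\qquad f_\rho=q^{\beta/2}K_H(u_3,\cdot).$$
Then $f_\rho=L_Kg$ with $g=q^{\beta/2-1}\mathbf 1_{\{u_3\}}$. Since $\|f_\rho\|_\rho^2\le q^\beta$ and $\|g\|_\rho^2=q^{\beta-1}$, inequality (9) gives $D(\lambda)\le\lambda^\beta$.

An expansion with centers in $\{u_1,u_2\}$ takes equal values at $u_1$ and $u_2$, where $f_\rho$ takes the values $\pm\eta q^{\beta/2}$. Its error is therefore at least $\eta^2q^\beta/2$. For $q=1/(2n)$, the sample misses $u_3$ with probability at least $1/2$, which proves (c).

All columns of the kernel matrix have the same norm. Hence, under either rule in (d), each center has law $\rho_{\mathcal X}$. Taking $q=1/(2m)$ proves (d). ∎

### C Proof of Theorem 4(a)

Put $\lambda=m^{-\nu}$ and $\Lambda=\log n$. Let $J$ and $J'$ be the least integers with $M:=2^{Jd}\ge m\Lambda^{2/\theta}$ and $2^{J'd}\ge n$. If $J\ge J'$, then $nm\lesssim T(n,m)\Lambda^4$, and we solve (1) and apply Theorem 1.

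Otherwise, for the $O(\Lambda)$ levels $J\le j\le J'$, put $r_j=2^{(j-J)d}$ and $p_j=r_j^{-\theta}$. We will use
$$\theta\le\nu-1,\qquad3\theta\le\nu,\qquad M\ge m\Lambda^4,\qquad M^{1-\nu}\le m\lambda/\Lambda^2,\qquad M^{-\nu}\le\lambda/\Lambda^6.\tag{10}$$
In Steps 1–3 we condition on the inputs and the centers.

**Step 1: a multiscale basis.** Order the inputs so that those in each dyadic cube of level at most $J'$ are consecutive. At level $j$, cut the index set between cubes of side $2^{-j}$ and at multiples of $2^{(J'-j)d}$. This gives nested partitions. Level $j$ has at most $2Mr_j$ groups, each of size at most $2^dn/(Mr_j)$.

Let $V_j\subset\mathbb R^n$ consist of the vectors that agree on each group of level $j$ with the values of a polynomial in $\Pi$. Then $V_{J'}=\mathbb R^n$. Choose an orthonormal basis of $V_J$ whose vectors are each supported on one group of level $J$. For $j>J$, choose an orthonormal basis of $V_j\ominus V_{j-1}$ whose vectors are each supported on one group of level $j-1$. Level $j$ has $O(Mr_j)$ basis vectors, and for $j>J$ they are orthogonal to polynomials in $\Pi$.

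Let $U$ be the orthogonal matrix with these vectors $\psi$ as rows, and put
$$A=(nm)^{-1/2}\,U\,\big(K(\bar x_i,x_l)\big)_{l\le n,\,i\le m}.$$
Then $|Aw|=\|f_{w/\sqrt m}\|_n$ for $w\in\mathbb R^m$. A subscript $j$ on a matrix denotes its block of rows at level $j$.

**Step 2: the algorithm.** An entry $A_{\psi i}$ can be estimated with at most $b+1$ kernel evaluations. Let $\varphi=K(\bar x_i,\cdot)$, and let $G$ be the set of inputs in the group supporting $\psi$. Draw $l$ with probability $|\psi_l|/|\psi|_1$, and put
$$\hat A_{\psi i}=(nm)^{-1/2}\Big(\sum_{l'}\psi_{l'}I_G\varphi(x_{l'})+|\psi|_1\operatorname{sign}(\psi_l)(\varphi-I_G\varphi)(x_l)\Big).$$
This estimate is unbiased. By (2) and $|\psi|_1^2\lesssim n/(Mr_j)$, its random term is at most
$$a_j=Cm^{-1/2}(Mr_j)^{-\nu/2}$$
in absolute value. For $j>J$ the first term vanishes, so $|\hat A_{\psi i}|\le a_j$ and $|A_{\psi i}|\le a_j$.

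For each row $\psi$ of level $j$, draw Bernoulli$(p_j)$ variables $\delta_\psi$ and $\delta_{\psi i}$, $i\le m$. All random choices are independent. Put
$$S=\operatorname{diag}(\delta_\psi p_j^{-1/2}),\qquad\tilde A_{\psi i}=\delta_\psi\delta_{\psi i}\,p_j^{-3/2}\hat A_{\psi i}.$$
If some level retains more than $CMr_jp_j$ rows or more than $C'mMr_jp_j^2$ entries, return $0$ without evaluating $K$. For suitable constants, Chernoff's bound shows that this has probability $O(1/n)$, because $Mr_jp_j^2\ge\Lambda$. In all cases the number of evaluations is at most
$$C\sum_jmMr_j^{1-2\theta}\lesssim\Lambda\,nm(M/n)^{2\theta}\lesssim T(n,m)\Lambda^5 .$$

Let $B_J=\tilde A_J$. For $j>J$, let $B_j$ be the truncated singular value decomposition of $\tilde A_j$ of rank at most $q_j=\lfloor mp_j/\Lambda\rfloor$. Stack these blocks into $B$. With $Y=(y_l)_{l\le n}$, return $\tilde\alpha=\tilde w/\sqrt m$, where
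$$\tilde w=\arg\min_w\big\{|Bw-SUY/\sqrt n|^2+\lambda|w|^2\big\}.$$

**Step 3: accuracy of the matrix $B$.** We use the matrix Chernoff inequality in the following form. Let $X$ be a sum of independent positive semi-definite $m\times m$ matrices of norm at most $R$, with $m\le n$. Then, with probability at least $1-n^{-2}$,
$$\tfrac12\mathbb EX-CR\Lambda I\preceq X\preceq2\,\mathbb EX+CR\Lambda I.\tag{11}$$
This follows from Theorem 1.1 of [21] by adding $O(\Lambda)$ deterministic summands $RI$ and normalizing the mean to the identity.

The rows of $\Delta=\tilde A-SA$ are independent. Given $\delta_\psi$, the entries of row $\psi$ are independent and centered. At level $j$ they are bounded by $2a_jp_j^{-3/2}$, and their unconditional second moments are at most $a_j^2/p_j$. By (10), each row has squared norm $O(M^{-\nu})$, and
$$\mathbb E\,\Delta_j^T\Delta_j\preceq CMr_j\frac{a_j^2}{p_j}I\preceq\frac{C\lambda}{\Lambda^2}I .$$
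So (11) gives $\|\Delta_j\|^2\lesssim\lambda/\Lambda^2$ in operator norm.

For $j>J$, the bound on the number of retained rows gives $\|(SA)_j\|_F^2\lesssim(Mr_j)^{1-\nu}\le p_jm\lambda/\Lambda^2$. The squared singular value of $(SA)_j$ of index $q_j+1$ is therefore $O(\lambda/\Lambda)$. By Weyl's inequality,
$$\|B_j-(SA)_j\|\le\sigma_{q_j+1}\big((SA)_j\big)+2\|\Delta_j\|\lesssim\sqrt{\lambda/\Lambda}.$$
Summing the squared norms of all blocks gives $\|B-SA\|^2\lesssim\lambda$.

The rows of $SA$ above level $J$ also have squared norm $O(M^{-\nu})$, and those of level $J$ equal the rows of $A$. Applying (11) to the former gives $|Aw|^2\le2|SAw|^2+C\lambda|w|^2$ for all $w$.

Consequently there is an event $\Omega$, independent of the labels given the inputs and of probability $1-O(1/n)$, on which the algorithm does not stop early and
$$\|B-SA\|^2\lesssim\lambda,\qquad|Aw|^2\lesssim|Bw|^2+\lambda|w|^2\quad\text{for all }w.\tag{12}$$

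**Step 4: the risk.** Fix $g$ and take $w_0=\sqrt m\,\hat\alpha$ from Proposition 1 with $\tau=1$. Put
$$F=(f_\rho(x_l))_{l\le n},\qquad\xi=Y-F,\qquad h=UF/\sqrt n-Aw_0,\qquad\Sigma=B^TB+\lambda I,$$
so that $|h|=\|f_{\hat\alpha}-f_\rho\|_n$. The normal equations give
$$\Sigma(\tilde w-w_0)=B^T\big((SA-B)w_0+Sh\big)-\lambda w_0+B^TSU\xi/\sqrt n .$$
Hence, on $\Omega$,
$$|\Sigma^{1/2}(\tilde w-w_0)|^2\lesssim\lambda|w_0|^2+|Sh|^2+\tfrac1n|\Sigma^{-1/2}B^TSU\xi|^2 .$$

The mean of $|Sh|^2$ over $S$ is $|h|^2$. Given everything except the labels, $\xi$ is centered with covariance at most $I$. The $j$th diagonal block of $B\Sigma^{-1}B^T$ has norm at most 1 and rank at most $\operatorname{rank}B_j$. The conditional mean of the last term is therefore at most
$$\frac1n\operatorname{tr}(SB\Sigma^{-1}B^TS)\le\frac1n\Big(m+\sum_{j>J}\frac{q_j}{p_j}\Big)\lesssim\frac mn .$$
By (12), Proposition 1 and $\lambda\le\varepsilon$,
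$$\mathbb E\,\mathbf 1_\Omega\big(\|f_{\tilde\alpha}-f_\rho\|_n^2+\lambda|\tilde w|^2\big)\lesssim\|L_Kg-f_\rho\|_\rho^2+\varepsilon\|g\|_\rho^2+m/n .$$

Finally, apply Proposition 2 to the noiseless sample $(x_l,f_\rho(x_l))$. It gives $\mathcal R(f_{\tilde\alpha})\le2\|f_{\tilde\alpha}-f_\rho\|_n^2+\lambda|\tilde w|^2+W$ with $\mathbb EW\lesssim m/n$. Outside $\Omega$ we use $\mathcal R\le4$. Taking the infimum over $g$ completes the proof. ∎

### D Proof of Theorem 4(b)

In this proof constants may also depend on $C_0$, and $n$ is large.

**Step 1: a random instance.** Put $a^2=200C_0e_n$. Let $k$ be the largest power of two not exceeding $m_*$ if $s\ge d/4$, and not exceeding $n$ if $s<d/4$. Let $r$ be the largest power of two not exceeding $c_1m_*^\nu k^{-2s/d}$, where $c_1$ is a small constant. Then $r\le2^\nu c_1k$, so $r$ divides $k$.

In the first case $r\asymp m_*$. In the second case $\nu<3/2$, so $r\asymp m_*^{1-\beta\nu(\nu-1)}\ge m_*^{1/4}$. In both cases,
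$$r^2k/m_*\asymp T(n,m_*).\tag{13}$$

Let $\omega\in\{\pm1\}^r$ and $Z\in\{\pm1\}^{r\times k}$ consist of independent uniform signs, and put $\Xi_{ij}=\omega_iZ_{ij}$. Form $H$ by repeating each row of $\Xi$ exactly $k/r$ times. Use the kernel (8) and the uniform marginal on $\{u_j\}$. Put
$$v^*=\frac{a}{\sqrt r}\,\omega,\qquad F_j=\sum_iv_i^*\Xi_{ij}=\frac a{\sqrt r}\sum_iZ_{ij},$$
and let $f_\rho(u_j)$ be the projection of $F_j$ onto $[-\frac12,\frac12]$. The pair $(Z,\mathbf z)$ is independent of $\omega$.

Let $\Omega$ be the event that the following three conditions hold.

1. $\max_j|F_j|\le1/2$.
2. $\frac1k\sum_jF_j^2\le100a^2$.
3. For every $v\in\mathbb R^r$, at least $k/8$ indices $j$ satisfy $|\sum_iv_i\Xi_{ij}|\ge|v|/2$.

The first fails with probability $o(1)$ by Hoeffding's inequality, and the second with probability at most $0.01$ by Markov's inequality. For the third we use the small-ball argument of [12]. For fixed $v$, each column qualifies with probability at least $3/16$, by the Paley–Zygmund inequality. The qualifying sets are unions of two half-spaces and form a class of VC dimension $O(r)$. The expected uniform deviation of their empirical frequencies is therefore $O(\sqrt{r/k})$ [5]. For small $c_1$ it follows that $\mathbb P(\Omega)\ge0.95$.

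On $\Omega$ we have $f_\rho=L_Kg$, where $g=a\sqrt r\,\omega_i/\eta$ on the points carrying row $i$. By (9),
$$D(\lambda)\le100a^2(r/\eta^2)^\beta\lambda^\beta\le\lambda^\beta$$
for small $c_1$. So the instance belongs to $\mathcal P$ on $\Omega$.

**Step 2: a good expansion reveals $\omega$.** The output satisfies $\hat f(u_j)=\sum_iv_i\Xi_{ij}$ for a vector $v$ determined by its centers and coefficients alone. Put $\hat\omega_i=\operatorname{sign}v_i$, with $\operatorname{sign}0=1$, and let $\chi$ be the fraction of indices with $\hat\omega_i\ne\omega_i$. Then $|v-v^*|^2\ge a^2\chi$.

On $\Omega$ we have $|\pi(\hat f)(u_j)-F_j|\ge\min\{|\hat f(u_j)-F_j|,\frac12\}$. Condition 3, applied to $v-v^*$, then gives
$$\mathcal R(\hat f)\ge\tfrac1{32}\min\{|v-v^*|^2,1\}\ge a^2\chi/32.\tag{14}$$

**Step 3: few evaluations do not reveal $\omega$.** Each value of $K$ is a known multiple of a single entry of $\Xi$. We may thus assume that the algorithm reads at most $T$ distinct entries of $\Xi$, of which $T_i$ lie in row $i$.

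Fix $i$. Let $\mathcal G_i$ be generated by the sample, the random seed of the algorithm, the other rows of $Z$ and the other coordinates of $\omega$. The likelihood of the sample factorizes over $j$. So, given $\mathcal G_i$, the variables $\omega_i,Z_{i1},\dots,Z_{ik}$ are independent, $\omega_i$ is uniform, and $Z_{ij}$ has mean $\mu_{ij}=\tanh(\Theta_{ij}/2)$, where
$$\Theta_{ij}=\sum_{l:\,x_l=u_j}\log\frac{1+y_lf_j^+}{1+y_lf_j^-}.$$
Here $f_j^\pm\in[-\frac12,\frac12]$ are the values of $f_\rho(u_j)$ when $Z_{ij}=\pm1$. They differ by at most $2a/\sqrt r$.

Given $Z$ and the inputs, the summands of $\Theta_{ij}$ are independent and of size $O(a/\sqrt r)$. Their means are Kullback–Leibler divergences up to sign, and hence are $O(a^2/r)$. With probability $1-o(1)$, every $u_j$ occurs $O((n/k)\log n)$ times in the sample. Put
$$\kappa^2=\frac{a^2n\log^2n}{rk}\asymp\frac{m_*\log^2n}{rk}=o(1).$$
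By Hoeffding's inequality and a union bound, the $\mathcal G_i$-measurable event $\max_j|\mu_{ij}|\le C\kappa$ has probability $1-o(1)$.

Condition on $\mathcal G_i$ and assume this event. Entries outside row $i$ are known. A new entry in row $i$ is a sign with mean $\omega_i\mu_{ij}$, independent of the earlier ones given $\omega_i$. By the chain rule, the divergence between the laws of the observed entries under $\omega_i=1$ and $\omega_i=-1$ is at most
$$C\kappa^2\,\mathbb E[T_i\mid\mathcal G_i,\omega_i=1]\le2C\kappa^2\,\mathbb E[T_i\mid\mathcal G_i].$$
Pinsker's inequality gives $\mathbb P(\hat\omega_i\ne\omega_i)\ge\frac12-o(1)-C\kappa\sqrt{\mathbb ET_i}$. Averaging over $i$ and using Jensen's inequality,
$$\mathbb E\chi\ge\tfrac12-o(1)-C\kappa\sqrt{T/r}.$$

By (13), $r/\kappa^2\asymp T(n,m_*)/\log^2n$. Hence $\mathbb E\chi\ge0.4$ when $T\le c\,T(n,m_*)/\log^2n$ and $c$ is small. Then (14) gives
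$$\mathbb E\,\mathbf 1_\Omega\mathcal R(\hat f)\ge\frac{a^2}{32}(0.4-0.05)>2C_0e_n .$$
The event $\Omega$ depends only on the instance. So some instance in $\mathcal P$ has expected error greater than $C_0e_n$. ∎
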